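# Train the Variance: No Bad VAE Local Minima near Scale-Separated Sparse Codes of a Fixed Deep Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalization can remove bad local minima from the variational autoencoder (VAE) energy in sparse recovery, but existing proofs need a linear decoder, for which a Gaussian encoder is exact. We treat a fixed, known, smooth nonlinear decoder of any depth, preceded by trainable gates, with a full-covariance Gaussian encoder for each data point. The data are noiseless images of sparse codes whose active dimensions have well-separated scales. We assume a nondegeneracy condition on the decoder and a balance condition on the codes, which holds for small codes and for large samples of bounded independent factors. If the decoder variance is trained above a sufficiently small floor, then within a fixed radius of the true codes there is exactly one local minimum up to signs, and it selects exactly the true dimensions. The radius does not depend on the floor, the sample size, or the strength of the weakest factor. For normalized residual decoders with a small branch and small codes, the radius restriction disappears and every local minimum is global. Training the variance is essential: for small codes, freezing it at a small value creates combinatorially many bad minima, even with a full covariance. For an open set of decoders, a diagonal encoder has bad minima even when the variance is trained.

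## 1. Introduction

A VAE (Kingma & Welling, 2014; Rezende et al., 2014) models data $x\in\mathbb R^d$ through a latent vector $z\sim\mathcal N(0,I_\kappa)$. It can reveal low-dimensional structure by switching off the latent dimensions it does not need. To isolate this mechanism, take $\kappa>d\ge2$ and

$$p(x|z)=\mathcal N\big(g(u),\gamma I\big),\qquad u=\mathrm{diag}[w]\,z .$$

Here $g:\mathbb R^\kappa\to\mathbb R^d$ is a fixed network and $w$ is a vector of trainable *gates*. Each training point $x_1,\dots,x_n$ has its own encoder $q_i=\mathcal N(\mu_i,S_i)$, with $S_i\succ0$. Write $\langle\cdot\rangle$ for the average over $i$. Up to scaling and a constant, the VAE energy is

$$\mathcal L=\Big\langle \tfrac1\gamma\,\mathbb E_{q}\|x-g(u)\|^2+\|\mu\|^2+\operatorname{tr}S-\log\det S-\kappa\Big\rangle+d\log\gamma. \tag{1}$$

We call the variance *trained* if $\gamma$ ranges over $[\gamma_0,\infty)$, and *frozen* if $\gamma=\gamma_0$. The floor $\gamma_0>0$ keeps (1) bounded below.

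For $g(u)=\Phi u$, Wipf (2023) showed that this energy has no bad local minima as $\gamma\to0$, provided the true factors have sufficiently different scales. Section 5.2 of that paper asks whether the effect carries over to multi-layer decoders and offers experimental evidence. The linear proof cannot answer this question, because it begins by eliminating the encoder in closed form. With a nonlinear decoder, the posterior can concentrate on a curved set that no Gaussian fits, and the variational gap can diverge as $\gamma\to0$.

We show that the answer depends on how the variance is handled. All of the following results concern noiseless data, scale-separated codes, and a decoder that is nondegenerate in the sense of Definition 3.1.

- **A trained variance preserves the smoothing effect.** For balanced codes and a small floor, there are no bad local minima within a fixed radius of the truth (Theorem 4.1). The decoder may be far from linear across the data set. For normalized residual decoders with a small branch and small codes, there are no bad local minima anywhere (Theorem 4.2).
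- **A frozen variance destroys it.** For small codes, every set of $d$ latent dimensions that misses a true factor carries a bad local minimum once $\gamma_0$ is small (Theorem 4.3). This holds however weak the curvature is.
- **A full covariance is still needed.** Training the variance does not in general rescue a diagonal encoder (Proposition 4.4).

## 2. Related Work

**Local minima with linear decoders:** Affine VAEs reduce to probabilistic PCA (Dai et al., 2018; Lucas et al., 2019). The closest result to ours is Theorem 4.1 of Wipf (2023), from which we take the gated architecture and the scale-separation hypothesis. That hypothesis appears earlier in Wipf et al. (2011). Lu et al. (2025) prove uniqueness of the minimum for a modified VAE with a fixed orthonormal decoder.

**Nonlinear decoders:** Dai & Wipf (2019) and Zheng et al. (2022) relate global minima to manifold dimension. Dai et al. (2020) show that a slight nonlinearity can create collapsed local minima, and Koehler et al. (2022) exhibit asymptotically optimal solutions with too many dimensions. The suggestion that a learned $\gamma$ helps avoid poor minima is due to Dai et al. (2021). Our results turn it into a proved separation. We know of no earlier theorem excluding bad local minima of (1) for sparse recovery through a nonlinear network.

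**Bayesian precursors:** With linear $g$, (1) reduces to sparse Bayesian learning (Tipping, 2001; Wipf & Rao, 2007), whose recent stationary-point theory also assumes a linear model (Xiao & Slock, 2026). The encoder stationarity equations we use are those of Opper & Archambeau (2009). Katsevich & Rigollet (2024) analyze Gaussian variational inference through Hermite expansions around a nondegenerate mode. Our posteriors instead spread along curved sets of solutions.

## 3. Optimal Sparse Representations under a Curved Decoder

Throughout, $g$ is smooth and each of its derivatives of positive order is bounded. Following Dai et al. (2021), a code matrix is an *optimal sparse representation* if it reconstructs the data exactly with as few nonzero rows as possible.

**Definition 3.1.** A point $u$ is *regular* for $g$ if

1. every $d\times d$ minor of $Dg(u)$ is nonzero, and
2. $D^2g(u)[c,c]\neq0$ for every nonzero $c\in\ker Dg(u)$ with at most $d+1$ nonzero entries.

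The first condition is the usual spark assumption. The second says that the solution curves of $g=\text{const}$ in $d+1$ coordinates bend. Regular points form an open set.

**Lemma 3.2.** *Consider a multilayer perceptron with at least one hidden layer, hidden widths at least $d+1$, and a real-analytic, non-affine activation with bounded derivatives, such as tanh, softplus or GELU. For almost every choice of weights and biases, the origin is regular.*

Some decoders are regular everywhere. Take $g(u)=g_1(\Psi\chi(u))$, where $\chi$ is the coordinatewise softplus, $\Psi$ has nonzero maximal minors and a positive row, and $g_1$ is any network with invertible Jacobian. If $Dg\,c=0$ and $c\neq0$, then $D^2g[c,c]=Dg_1\,\Psi(\chi''\odot c\odot c)\ne0$.

All proofs appear in the appendices.

## 4. Sparsity Guarantees for Deep Decoders

### 4.1. The Nonlinear Simultaneous Sparse Approximation Problem

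The data are $x_i=g(\hat u_i)$, where $\hat U=[\hat u_1,\dots,\hat u_n]$ has $r$ nonzero rows and $1\le r<d$. Inside $\langle\cdot\rangle$ we drop the sample index, so subscripts there denote coordinates. Let $\sigma_j=\langle\hat u_j^2\rangle^{1/2}$, and label the coordinates so that $\sigma_1\ge\dots\ge\sigma_r>0$.

The codes are **$\nu$-separated** if $\sigma_{j+1}\le\nu\sigma_j$ for all $j$. They are **$(R,M)$-balanced** if

$$\big|\big\langle\psi(\hat u)\,(\hat u_j^2/\sigma_j^2-1)\big\rangle\big|\le R+M\sigma_j\quad\text{for all } j\le r\text{ and all 1-Lipschitz }\psi. \tag{2}$$

Balance says that the energy of a weak factor is spread evenly over the data manifold. It holds in each of these cases:

- There is a single sample.
- The codes have diameter at most $R$.
- The codes are i.i.d., with independent coordinates $s_j\xi_j$, where $\mathbb E\xi_j^2=1$ and $|\xi_j|\le M/2$. Here (2) holds almost surely for all large $n$.

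For the last case, zeroing coordinate $j$ inside $\psi$ bounds the population value by $Ms_j$. The two empirical measures compared in (2) converge in Wasserstein distance.

### 4.2. VAEs with a Trained Variance

A *second-order point* of (1) has zero gradient and positive semidefinite Hessian in $(w,\{\mu_i,S_i\})$. It also satisfies $\partial_\gamma\mathcal L\ge0$, with equality unless $\gamma=\gamma_0$. Every local minimum is such a point. We identify points that differ by flipping the signs of pairs $(w_j,z_j)$, and define

$$\Omega_R=\{\mathbb E_{q_i}\|u-\hat u_i\|^2\le R^2\text{ for all }i\}.$$

**Theorem 4.1.** *Let $\mathcal K$ be a compact set of regular points and let $M\ge0$. There are $\nu,R,c_0,K>0$, depending only on $(g,\mathcal K,M)$, with the following property. Suppose the codes lie in $\mathcal K$ and are $\nu$-separated and $(R,M)$-balanced, and the variance is trained with floor $\gamma_0\le c_0\sigma_r^2$. Then:*

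*(i) Every second-order point in $\Omega_R$ has $\gamma=\gamma_0$, and $w_j\neq0$ exactly when $j\le r$.*

*(ii) At such a point, $\langle\mathbb E\|x-g(u)\|^2\rangle\le d\gamma_0$ and $\langle\mathbb E\|u-\hat u\|^2\rangle\le K\gamma_0$.*

*(iii) There is at most one such point. For all sufficiently small $\gamma_0$, it exists and is a local minimum.*

*(iv) $\hat U$ is the only matrix with fewer than $d$ nonzero rows whose columns satisfy $g(u_i)=x_i$ and $\|u_i-\hat u_i\|\le R$.*

**Interpretation of Theorem 4.1:** The radius is independent of $n$, $\gamma_0$ and $\sigma_r$. Thus $\Omega_R$ can contain many exact reconstructions with the wrong support, and the weak factors can be far smaller than the nonlinear distortion of the strong ones. When the codes are small and the origin is regular, $\Omega_R$ contains the collapsed model $w=0$ and an exact reconstruction on every set of $d$ coordinates.

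Some radius is unavoidable, since the hypotheses allow a second sparse solution far from $\mathcal K$. Global control of the decoder removes it.

**Theorem 4.2.** *Let $\Psi\in\mathbb R^{d\times\kappa}$ have nonzero maximal minors. There is $\delta=\delta(\Psi)>0$ such that the following holds. Let $g(u)=\Psi u+f(u)$ be regular at the origin, with $f(0)=0$ and*

$$\|D^kf(u)\|\le\delta(1+\|u\|)^{-k},\qquad k=0,\dots,4. \tag{3}$$

*There are $\nu,R_1,c_0>0$, depending only on $g$, such that for $\nu$-separated codes with $\|\hat U\|_F\le R_1$ and any floor $\gamma_0\le c_0\sigma_r^2$, the energy with trained variance has exactly one second-order point. This point is the global minimum and satisfies (i) and (ii) above. Moreover, $\hat U$ is the unique optimal sparse representation.*

For example, take a branch with a normalized input, $f(u)=\epsilon[F(u/\sqrt{1+\|u\|^2})-F(0)]$, where $F$ is a smooth network of any depth. Condition (3) holds for small $\epsilon$. The origin is also regular for small $\epsilon$, provided $D^2F(0)[c,c]\ne0$ for the finitely many $(d+1)$-sparse directions $c\in\ker\Psi$.

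### 4.3. Comparison with a Frozen Variance

**Theorem 4.3.** *Let the origin be regular. There are $\nu,R_2>0$ such that the following holds for $\nu$-separated codes with all $\|\hat u_i\|\le R_2$ and all sufficiently small $\gamma_0$. With the variance frozen, (1) has at least*

$$\binom\kappa d-\binom{\kappa-r}{d-r}$$

*distinct local minima. As $\gamma_0\to0$, each has $d$ gates bounded away from zero, and its energy exceeds the infimum by at least $(d-r)\log(1/\gamma_0)-O(1)$. Any path from it that opens another gate to a fixed positive size must climb by at least $(\frac12-o(1))\log(1/\gamma_0)$. The same holds for diagonal encoders, with $1$ in place of $\frac12$.*

These minima lie in the region $\Omega_R$ of Theorem 4.1. By Lemma 3.2, almost every network of the stated kind therefore has data for which freezing the variance creates all these minima and training it removes them. This happens even though the trained variance ends at the same value $\gamma_0$.

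A heuristic explains the difference. Suppose the smallest of $d$ open gates has size $\tau$. Opening the missing true gate to variance $v$ gains about $v/\tau^2$ through marginalization. A Gaussian must spread along a straight line while the solution curve bends, which costs about $v^2/\gamma$. With $\gamma$ frozen and tiny, this cost quickly dominates. Raising $\gamma$ costs at most about $\gamma/\tau^2$, so the choice $\gamma\approx\tau v$ makes both costs $O(v/\tau)$, well below the gain.

### 4.4. Impact of a Diagonal Encoder

**Proposition 4.4.** *There is a nonempty open set of $d\times\kappa$ matrices with the following property. Suppose $Dg(0)$ belongs to it and the origin is regular. For all sufficiently small and sufficiently separated codes, and all sufficiently small $\gamma_0$, the energy with diagonal $S_i$ and trained variance has a local minimum with $d$ nonzero gates and $w_1=0$.*

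This minimum discards the strongest true factor.

### 4.5. Scope

As in the linear theory, the decoder is known apart from its gates, and the constants may be very small. We do not treat noisy data, ReLU activations, encoders of limited capacity, or running times.

## 5. Conclusion

For scale-separated codes, the smoothing effect of marginalization extends to nondegenerate deep decoders. It holds within a fixed radius of balanced codes, and globally for small codes of normalized residual decoders with a small branch. The nonlinear case needs an ingredient that the linear case does not: the variance must be free to rise while a Gaussian encoder moves along a curved set of reconstructions.

## A. Proof of Lemma 3.2

Fix a set $B$ of $d$ coordinates and $j\notin B$. Let $c$ be the kernel vector of $Dg(0)$ on $B\cup\{j\}$ given by Cramer's rule. Both $\det Dg(0)_B$ and $\|D^2g(0)[c,c]\|^2$ are analytic in the parameters. It suffices to make them nonzero for one parameter choice.

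Let $\chi$ be the activation, and pick $b$ with $\chi'(b)\chi''(b)\neq0$. Use $d+1$ first-layer units to form $y_l=\chi(b+u_l)+\chi(b+u_j)$ for $l\in B$. Let the remaining layers act on $y$ coordinatewise with nonzero derivative. The minor on $B$ is then nonzero, and $c$ is proportional to $(-1,\dots,-1,1)$. Along this vector, $Dy=0$ and each $D^2y_l=2\chi''(b)\neq0$. The chain rule finishes the proof. ∎

## B. Proof of Theorem 4.1

We first bound the code error by the scale of the $d$-th largest gate and the variance. We then use the trained variance to control curvature, which yields an approximate linear optimality condition. Scale separation makes that condition impossible away from the true solution.

### B.1. Conventions

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(g,\mathcal K,M)$. We take $\nu,R$ small relative to these constants, and then take $c_0$ small, in particular so that $\gamma_0\le R^2$. Let $\mathbf 1_j$ be the $j$-th coordinate vector. For a random vector $Y$, put $|Y|=(\mathbb E\|Y\|^2)^{1/2}$ and $|Y|_{\rm av}=\langle|Y|^2\rangle^{1/2}$.

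Fix a second-order point in $\Omega_R$. Write $W=\mathrm{diag}[w]$, $v_j=w_j^2$ and $V=W^2$. For each sample, $u$ has mean $m=W\mu$ and covariance $C=WSW$. Set

$$h=u-\hat u,\quad e=x-g(u),\quad \Phi=Dg(\hat u),\quad J=\mathbb E\,Dg(u).$$

Taylor's theorem and the Gaussian bound $\mathbb E\|h\|^4\le3|h|^4$ give

$$|e+\Phi h|\lesssim R|h|. \tag{4}$$

By compactness, every pair $(J',Q')$ within $O(R)$ of $(Dg,D^2g)$ at a point of $\mathcal K$ satisfies

$$\|t\|\lesssim\|J't\|+\|t_{T^c}\|\quad\text{for all } t \text{ and all sets } T \text{ of at most } d \text{ indices}, \tag{5}$$

$$\|J't\|+\|Q'[t,t]\|\gtrsim1\quad\text{for all $(d+1)$-sparse } t \text{ with }\|t\|\ge1. \tag{6}$$

Bessel's inequality with Gaussian integration by parts, and the Gaussian Poincaré inequality, give

$$\operatorname{tr}(JCJ^\top)\le|e-\mathbb Ee|^2\le\mathbb E\operatorname{tr}(Dg\,C\,Dg^\top). \tag{7}$$

If $Y=Y'+s\xi t$, with $\xi$ standard normal and independent of $Y'$, projecting onto $\xi$ and $(\xi^2-1)/\sqrt2$ gives

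$$|x-g(Y)|^2\ge s^2\|\mathbb E Dg(Y)t\|^2+\tfrac12s^4\|\mathbb ED^2g(Y)[t,t]\|^2. \tag{8}$$

### B.2. Optimality Conditions

Define

$$y=\frac{\mathbb Ee}{\gamma},\qquad a=\frac{\mathbb E[Dg^\top e]}{\gamma},\qquad H=\frac{\mathbb E[Dg^\top Dg-e\cdot D^2g]}{\gamma}.$$

On $\Omega_R$ we have $\gamma H=\Phi^\top\Phi+O(R)$. Stationarity gives

$$\mu=Wa,\qquad S^{-1}=I+WHW,\qquad\langle\mathbb Ez_j^2\rangle=1,\qquad |e|_{\rm av}^2\le d\gamma, \tag{9}$$

with equality in the last relation if $\gamma>\gamma_0$. The third relation follows by rescaling $w_j$ and $z_j$ inversely. It implies $v_j=|u_j|_{\rm av}^2$.

Let

$$G_j=\min_\beta\big\{k^\top Hk+\|\beta\|^2:\ k=\mathbf 1_j+W\beta\big\}=(H-HCH)_{jj}.$$

The minimum exists because $I+WHW\succ0$.

**Lemma B.1.** *For every $j$, $\langle a_j^2\rangle\le\langle G_j\rangle$, with equality if $w_j\neq0$.*

*Proof.* By (9), $v_jG_j=1-S_{jj}$ and $v_ja_j^2=\mu_j^2$. This settles the case $w_j\ne0$.

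If $w_j=0$, then $z_j$ is an independent standard normal under each encoder. Set $w_j=\epsilon$ and $\mu_j=\epsilon a_j$, and add $\epsilon(\mathbf 1_j\beta^\top+\beta\mathbf 1_j^\top)$ to $S$. Here $\beta$ attains $G_j$, so $\beta_j=0$. The mean of $u$ changes by $\epsilon^2a_j\mathbf 1_j$, and its covariance by $\epsilon^2(\mathbf 1_j\mathbf 1_j^\top+\mathbf 1_j\beta^\top W+W\beta\mathbf 1_j^\top)$. The coefficient of $\epsilon^2$ in (1) is therefore

$$\big\langle-2a_j^2+H_{jj}+2\,\mathbf 1_j^\top HW\beta+a_j^2+\beta^\top S^{-1}\beta\big\rangle=\langle G_j-a_j^2\rangle,$$

which must be nonnegative. ∎

Let $B$ index the $d$ largest $v_j$, let $N=B^c$, and let $v_{(d)}$ be the $d$-th largest value. Put

$$\tau^2=\gamma+v_{(d)}.$$

Since $v_j\le R^2$ for $j>r$, and $\gamma\le\max(\gamma_0,|e|^2_{\rm av}/d)$, we have $\tau\lesssim R$.

**Lemma B.2.** *$|h|_{\rm av}\lesssim\tau$. In particular, $|\sqrt{v_j}-\sigma_j|\lesssim\tau$ for all $j$.*

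*Proof.* Let $A$ index the $d-1$ largest gates, let $j$ be the smallest index outside $A$, and put $T=A\cup\{j\}$. Indices outside $T$ exceed $j$, so separation gives $|h_{T^c}|_{\rm av}\lesssim\tau+\nu\sigma_j$. Also $\sigma_j\le\tau+|h|_{\rm av}$. By (4), (5) and (9), $|h|_{\rm av}\lesssim\tau+(\nu+R)|h|_{\rm av}$, and the last term can be absorbed. ∎

The same argument proves (iv). Take $h=u_i-\hat u_i$, let $A$ contain the competing support, and replace $\tau$ by $0$.

### B.3. Using the Trained Variance

**Lemma B.3.** *There are numbers $P\ge1/\tau$, one for each sample, such that $\langle P^2\rangle\lesssim\tau^{-2}$ and*

$$\|a-\Phi^\top y\|\lesssim RP,\qquad H=\tfrac1\gamma\mathbb E[Dg^\top Dg]+O(P). \tag{10}$$

*Moreover, $\langle\|H-J^\top J/\gamma\|\rangle\lesssim1/\tau$.*

*Proof.* Since $Dg$ is Lipschitz, (10) implies

$$\|H-J^\top J/\gamma\|\lesssim P+\operatorname{tr}C/\gamma. \tag{11}$$

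For the last claim it therefore suffices to show $\langle\operatorname{tr}C\rangle\lesssim\gamma/\tau$.

If $\gamma\ge v_{(d)}$, take $P=|e|/\gamma+1/\tau$. Then $\tau^2\le2\gamma$, and everything follows from Cauchy–Schwarz, (9) and Lemma B.2. Assume from now on that $\gamma<v_{(d)}$.

*Step 1: separating the thin directions.* Let $\zeta=z-\mathbb E[z|z_N]$, $\eta=W\zeta$, $u^\circ=u-\eta$ and $e^\circ=x-g(u^\circ)$. The vector $\eta$ is supported on $B$ and independent of $u^\circ$. By (9) and (5), its covariance on $B$ is

$$C_\eta=(V_B^{-1}+H_{BB})^{-1}=O(\gamma). \tag{12}$$

Let $F(\lambda)=|x-g(u^\circ+\sqrt\lambda\,\eta)|^2$. For $\lambda\ge1$, replace $\zeta$ by $\sqrt\lambda\zeta$ in every encoder, and simultaneously replace $\gamma$ by $\lambda\gamma$. The two changes of size $d\log\lambda$ in (1) cancel. The derivative at $\lambda=1$ is nonnegative, so

$$\langle F(1)-F'(1)\rangle\le\gamma|\zeta|_{\rm av}^2\lesssim\gamma^2/\tau^2.$$

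Differentiating in $\lambda$ applies the operator $\frac12\operatorname{tr}(C_\eta\nabla_B^2)$ under the expectation. Fourth derivatives of $\|x-g\|^2$ are $O(1+\|x-g\|)$, so $F''=O(\gamma^2)$ on $[0,1]$. Since $F(0)=|e^\circ|^2$, Taylor's theorem gives

$$|e^\circ|_{\rm av}^2\lesssim\gamma^2(1+\tau^{-2}). \tag{13}$$

Set $P=|e^\circ|/\gamma+1/\tau$. If $\psi$ and its first two derivatives are bounded, the same differentiation rule gives

$$\mathbb E[e\cdot\psi(u)]=\mathbb E[e^\circ\cdot\psi(u^\circ)]+O(\gamma).$$

Apply this to the columns of $Dg-\Phi$ and to the second partial derivatives of $g$. Using $|u^\circ-\hat u|\le R$ and $1\lesssim R/\tau$, we obtain (10).

*Step 2: curvature bounds the extra gates.* Let $j$ index the largest gate in $N$. By (5), (7) and (9), $\langle\operatorname{tr}C\rangle\lesssim\gamma+v_j$. It remains to prove $v_j\lesssim\gamma/\tau$, and we may assume $v_j>0$.

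Choose a sample with $P\lesssim1/\tau$ and $\operatorname{tr}C\lesssim\tau^2$. One exists because $\langle\tau^2P^2+\operatorname{tr}C/\tau^2\rangle\lesssim1$. Let $s^2=\operatorname{Var}(u_j|z_{N\setminus j})\le1$. Then

$$u^\circ=\mathbb E[u|z_{N\setminus j}]+s\xi t,$$

where $\xi$ is an independent standard normal, $t$ is supported on $B\cup\{j\}$, and $t_j=1$. By (6) and (8), $s^2\lesssim|e^\circ|\lesssim\gamma/\tau$.

For a bound in the other direction, take $c\in\ker J$ supported on $B\cup\{j\}$, with $c_j=1$. By (5), $\|c\|\lesssim1$. The Schur complement formula says that $v_j/s^2$ is the minimum of $\beta^\top S^{-1}\beta$ over vectors that agree with $\mathbf 1_j$ on $N$. Test it with $\beta_l=w_jc_l/w_l$ on $B\cup\{j\}$. Using (11),

$$\frac\tau\gamma\lesssim\frac1{s^2}\le\sum_{l\in B\cup\{j\}}\frac{c_l^2}{v_l}+c^\top Hc\lesssim\frac1{v_j}+\frac1\tau+\frac{\tau^2}\gamma .$$

The last term is absorbed because $\tau\lesssim R$. Also $1/\tau\lesssim1/v_j$, because $v_j\le\tau^2$. Hence $v_j\lesssim\gamma/\tau$. ∎

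### B.4. Comparison with a Linear Model

Let $\phi_j$ be the columns of $\Phi$. Define

$$\Sigma=\gamma I+\Phi V\Phi^\top,\quad\Gamma=\Phi^\top\Sigma^{-1}\Phi,\quad p_j=\Sigma^{-1}\phi_j,\quad k_j=\mathbf 1_j-V\Phi^\top p_j,$$

and put $\omega_j=(v_j+\tau^2)^{-1}$. By (5), $\|\Sigma^{-1}\|\lesssim\tau^{-2}$. Direct calculation gives

$$\Phi k_j=\gamma p_j,\qquad\Gamma_{jj}=\|\Phi k_j\|^2/\gamma+\|W\Phi^\top p_j\|^2. \tag{14}$$

**Lemma B.4.** *We have $\Gamma_{jj}\asymp\omega_j$, $\|p_j\|\lesssim\omega_j$ and $\|k_j\|\lesssim\tau\sqrt{\omega_j}$. As a function of $\hat u\in\mathcal K$, $\Gamma_{jj}$ has Lipschitz constant $O(\tau\omega_j^{3/2})$.*

*Proof.* The bound on $p_j$ is immediate if $v_j\le\tau^2$. Otherwise $j\in B$. Choose $b$ with $\Phi_B^\top b=\mathbf 1_j/v_j$. Then $\Sigma b=\phi_j+O(\tau^2/v_j)$, so $p_j=O(1/v_j)$. This also gives $\Gamma_{jj}\lesssim\omega_j$.

For the lower bound, take a unit vector $b$ orthogonal to the $d-1$ columns with the largest gates other than $j$. Then $\Gamma_{jj}\ge(b^\top\phi_j)^2/b^\top\Sigma b\gtrsim\omega_j$.

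By (14), both $\Phi k_j$ and $(k_j)_N$ are $O(\tau\sqrt{\omega_j})$. Here we use $\tau\sqrt{\omega_j}\asymp1$ for $j\in N$. Now (5) bounds $k_j$.

Finally, the quantities associated with two matrices $\Phi,\Phi'$ satisfy

$$\Gamma'_{jj}-\Gamma_{jj}=p_j'^\top(\Phi'-\Phi)k_j+p_j^\top(\Phi'-\Phi)k_j',$$

as one checks using $\Phi k_j=\gamma p_j$. This proves the Lipschitz bound. ∎

Put $\mathcal E=\langle\hat u^\top\Gamma\hat u\rangle$.

**Lemma B.5.** *For all $j$,*

$$|a_j-(\Gamma\hat u)_j|_{\rm av}\lesssim R\sqrt{\omega_j}, \tag{15}$$

$$\langle G_j\rangle\le(1+O(R))\langle\Gamma_{jj}\rangle, \tag{16}$$

$$|e|_{\rm av}^2/\gamma\le\big(\sqrt{\mathcal E}+O(R)\big)^2+O(R). \tag{17}$$

*Proof.* Define $\tilde y$ by $\Phi_B^\top\tilde y=a_B$. By (10), both $\tilde y-y$ and $a-\Phi^\top\tilde y$ are $O(RP)$, and the latter is supported on $N$. Put $Z=\tau P+|h|/\tau$, so that $\langle Z^2\rangle\lesssim1$. From (4) and $m=Va$,

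$$\Phi\hat u=\gamma y+\Phi Va+O(R|h|)=\Sigma\tilde y+O(R\tau Z).$$

Thus $\Sigma^{1/2}\tilde y=\Sigma^{-1/2}\Phi\hat u+O(RZ)$. Taking the inner product with $\Sigma^{-1/2}\phi_j$ proves (15), since $P\lesssim Z\sqrt{\omega_j}$ for $j\in N$. Comparing $(Wa,\sqrt\gamma y)$ with $(W\Phi^\top\tilde y,\sqrt\gamma\tilde y)$ also gives

$$(\|\mu\|^2+\gamma\|y\|^2)^{1/2}\le(\hat u^\top\Gamma\hat u)^{1/2}+O(RZ).$$

By (7) and (10),

$$|e|^2/\gamma\le\gamma\|y\|^2+\operatorname{tr}(CH)+O(P\operatorname{tr}C).$$

By (9), $\langle\operatorname{tr}(CH)\rangle=\langle\kappa-\operatorname{tr}S\rangle=\langle\|\mu\|^2\rangle$. Also $\langle P\operatorname{tr}C\rangle\le R\langle P|h|\rangle\lesssim R$. Together these prove (17).

For (16), test the definition of $G_j$ with $k=k_j$ and $\beta=-W\Phi^\top p_j$. There are two cases.

- If $\gamma\ge v_{(d)}$, then $\|(J-\Phi)k_j\|/\sqrt\gamma\lesssim R\sqrt{\omega_j}$.
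- Otherwise, add to $k_j$ a vector supported on $B$ that makes $Jk=\Phi k_j$. It has norm $O(R\tau\sqrt{\omega_j})$, so it changes $\beta$ by $O(R\sqrt{\omega_j})$.

In both cases (14) yields

$$G_j\le\Gamma_{jj}+O(R\omega_j)+O\big(\tau^2\omega_j\|H-J^\top J/\gamma\|\big).$$

Average this, and use Lemma B.3 and $\tau\lesssim R$. ∎

### B.5. Combining the Estimates

**The variance reaches its floor.** For $j\le r$, let $\theta_j=\sigma_j^2\langle\Gamma_{jj}\rangle\asymp\sigma_j^2\omega_j$. Lemma B.1, (15) and (16) give $|(\Gamma\hat u)_j|_{\rm av}\le(1+O(R))\langle\Gamma_{jj}\rangle^{1/2}$. Hence

$$\mathcal E\le(1+O(R))\sum_{j\le r}\sqrt{\theta_j}\le(1+O(R))\Big(r\sum_{j\le r}\theta_j\Big)^{1/2}. \tag{18}$$

Lemma B.2 gives $\sigma_j\sqrt{\omega_j}\lesssim1$. Apply (2) to a Lipschitz extension of $\Gamma_{jj}$ to get

$$|\langle\Gamma_{jj}\hat u_j^2\rangle-\theta_j|\lesssim\sigma_j^2\tau\omega_j^{3/2}(R+M\sigma_j)\lesssim R\theta_j.$$

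For $j<l\le r$, separation and $\|p_j\|\lesssim\omega_j$ give

$$|\langle\Gamma_{jl}\hat u_j\hat u_l\rangle|\lesssim\omega_j\sigma_j\sigma_l\lesssim\nu\theta_j.$$

Therefore $\mathcal E=(1+O(\nu+R))\sum_j\theta_j$, and (18) implies $\mathcal E\le r+O(\nu+R)$. By (17),

$$|e|_{\rm av}^2\le(r+\tfrac12)\gamma\le(d-\tfrac12)\gamma. \tag{19}$$

Now (9) forces $\gamma=\gamma_0$.

If $\gamma<v_{(d)}$, then (7) and (12) give

$$|e|^2\ge\operatorname{tr}(J_BC_\eta J_B^\top)\ge\gamma\big(d-O(R+\gamma/\tau^2)\big).$$

Comparison with (19) shows $\tau^2\lesssim\gamma$. This also holds when $\gamma\ge v_{(d)}$. Lemma B.2 now proves (ii).

**The support is exact.** For small $c_0$, we have $v_l\ge\sigma_l^2/4$ for $l\le r$, and $v_j\lesssim\gamma$ for $j>r$. Fix $j>r$. Then $|(\Gamma\hat u)_j|_{\rm av}\lesssim\sum_{l\le r}\omega_l\sigma_l\lesssim1/\sigma_r$. By (15),

$$\gamma\langle a_j^2\rangle\lesssim c_0+R^2.$$

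For any $k=\mathbf 1_j+W\beta$, put $X=\|\Phi k\|^2+\gamma\|\beta\|^2$. Applying (5) with $T=\{1,\dots,r,j\}$ gives $\|k\|^2\lesssim X$. The $j$-th coordinate of $k$ equals $1+w_j\beta_j$, so $1\lesssim X$ as well. Since $\gamma H=\Phi^\top\Phi+O(R)$,

$$\gamma(k^\top Hk+\|\beta\|^2)\ge(1-O(R))X\gtrsim1.$$

Thus $\langle a_j^2\rangle<\langle G_j\rangle$, and Lemma B.1 forces $w_j=0$. This proves (i).

**Uniqueness.** The inactive coordinates of $z$ follow the prior. On the active coordinates, write $u=m+A\xi$, with $A$ symmetric positive definite and $\xi$ standard normal. Up to signs, the point is determined by $\{m_i,A_i\}$, because $v_j=|u_j|^2_{\rm av}$. Substituting this relation into (1) shows that the point is critical for

$$\frac{|x-g(u)|^2_{\rm av}}{\gamma_0}+\sum_{j\le r}\log|u_j|_{\rm av}^2-2\langle\log\det A\rangle.$$

It lies in the convex set where every $|h|\le R$ and $|h|_{\rm av}\le\sigma_r/2$. On this set, differentiate twice along $\dot u=\dot m+\dot A\xi$. By (5) and Gaussian moment bounds, the first term contributes

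$$\frac2{\gamma_0}\Big\langle\mathbb E\big[\|\Phi\dot u\|^2+O(\|h\|\|\dot u\|^2)\big]\Big\rangle\gtrsim\frac{|\dot u|^2_{\rm av}}{\gamma_0}.$$

The second contributes at least $-8|\dot u|_{\rm av}^2/\sigma_r^2$, and the third is convex. For small $c_0$ the sum is strictly convex, so it has at most one critical point in this set.

Existence follows from Lemma D.1(a) below, whose proof uses only Section B.1. ∎

## C. Proof of Theorem 4.2

We show that every second-order point lies in $\Omega_R$. In this argument, constants depend only on $\Psi$, and $R_1$ is small enough that all $\|x_i\|\le1$. The relations (9) hold at every second-order point.

Put $X=|x|_{\rm av}+\sqrt{\gamma_0}$. Since $\Psi u=x-e-f(u)$ and $\|f(u)\|\le\delta\|u\|$, inequality (5) for $\Psi$ gives $|u|_{\rm av}\lesssim X+\tau$. We claim that $\tau\lesssim X$. Suppose instead that $X\le\epsilon\tau$ for a small constant $\epsilon$, so that $|u|_{\rm av}\lesssim\tau$.

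Scaling $w$ with the encoders fixed gives $\langle\mathbb E[e\cdot Dg(u)u]\rangle=0$. Equivalently,

$$|e|^2_{\rm av}=\big\langle\mathbb E[e\cdot(x+\psi(u))]\big\rangle,\qquad\psi(u)=Df(u)u-f(u). \tag{20}$$

By (3), $\|\psi(u)\|\lesssim\delta\min(1,\|u\|)$.

*Case $\gamma\ge v_{(d)}$.* Here $\tau^2\le2\gamma$, so $\gamma>\gamma_0$ and $|e|_{\rm av}^2=d\gamma$. But (20) gives $|e|_{\rm av}\lesssim(\epsilon+\delta)\sqrt\gamma$, a contradiction.

*Case $\gamma<v_{(d)}$.* Since $\|e\|\lesssim1+\|u\|$, condition (3) implies three facts:

- $\gamma H=\Psi^\top\Psi+O(\delta)$;
- the fourth derivatives of $\|e\|^2$ are bounded;
- the Hessian of $e\cdot(x+\psi)$ is $O(\delta)$.

The first two facts are all that the derivations of (12) and (13) require. Using the third to replace $u$ by $u^\circ$ in (20), we find

$$|e|_{\rm av}^2\lesssim\gamma(1+1/\tau)\big(|x|_{\rm av}+\delta\min(1,\tau)\big)+\gamma\delta\lesssim\gamma(R_1+\epsilon+\delta).$$

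On the other hand, (7) and (12) give $|e|^2\gtrsim\gamma$. This is again a contradiction.

Hence $|u|_{\rm av}\lesssim X$. Because $n\gamma_0\le c_0\|\hat U\|_F^2$, every sample satisfies $|h|\lesssim\|\hat U\|_F$. Let $\mathcal K$ be a closed ball of regular points around the origin, and let $M=0$. For small $R_1$, the codes lie in $\mathcal K$ and are balanced, and every second-order point lies in $\Omega_R$. Theorem 4.1 gives uniqueness, (i) and (ii).

A global minimum exists. Indeed, on a sublevel set, $\gamma$, $\mu$, $S$, $S^{-1}$ and $|e|$ are bounded. Then (7), with $J=\Psi+O(\delta)$, bounds $w$.

Finally, $\|e+\Psi h\|\le\delta\|h\|$ holds globally. The proof of Theorem 4.1(iv) therefore applies with no radius restriction. ∎

## D. Proof of Theorem 4.3

Put $\Lambda=\log(1/\gamma_0)$. In the next lemma, constants may depend on the data.

**Lemma D.1.** *Let $\bar u_i$ be regular points with $g(\bar u_i)=x_i$. Suppose the nonzero rows of $[\bar u_1,\dots,\bar u_n]$ form a set $T$ of size $k\le d$. For all sufficiently small $\rho>0$, and then all sufficiently small $\gamma_0$:*

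*(a) If $k<d$, the energy with trained variance has a local minimum with $|u-\bar u_i|<\rho$ for all $i$.*

*(b) If $k=d$, the energy with frozen variance has a local minimum with $\mathcal L=O(1)$ and $|u-\bar u_i|\to0$ as $\gamma_0\to0$. Opening a gate outside $T$ to a fixed positive size costs at least $(\frac12-o(1))\Lambda$. The same holds for diagonal encoders, with cost at least $(1-o(1))\Lambda$.*

*Proof.* Choose $\rho\le1$ so that the estimates of Section B.1 hold around the $\bar u_i$ with radius $\rho$, and $\rho\le\frac12\min_{l\in T}\langle\bar u_l^2\rangle^{1/2}$. Let $\mathcal T$ be the set where

$$|w_j|\le1/\Lambda\ \ (j\notin T),\qquad |u-\bar u_i|\le\rho\ \ \text{for all } i,\qquad\gamma\le\Lambda^{-2}. \tag{21}$$

It contains the comparison point with $w_l=\langle\bar u_l^2\rangle^{1/2}$, $\gamma=\gamma_0$, $u_T\sim\mathcal N(\bar u_T,\gamma_0I)$, and the other latent coordinates at the prior. This point has energy $-(d-k)\Lambda+O(1)$.

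On $\mathcal T$, the gates in $T$ are nonzero and

$$\sum_{l\in T}\big(\langle\mathbb Ez_l^2\rangle+\log v_l\big)\ge\sum_{l\in T}\big(1+\log|u_l|^2_{\rm av}\big)\ge-O(1).$$

Let $C_T=\operatorname{Cov}(u_T|z_{T^c})$. By (5) and (7), $|e|^2\gtrsim\operatorname{tr}C_T$. Also

$$\log\det S=\log\det S_{T^cT^c}+\log\det C_T-\sum_{l\in T}\log v_l .$$

Spend half of the reconstruction term on $\operatorname{tr}C_T$ and minimize over $C_T$. Using $s-\log s\ge s/2$ on the block $T^c$, we obtain

$$\mathcal L\ge(d-k)\log\gamma+\tfrac1{2\gamma}|e|^2_{\rm av}+\tfrac12|z_{T^c}|^2_{\rm av}-O(1). \tag{22}$$

Suppose $w_j\ne0$ for some $j\notin T$, and let $s^2=\operatorname{Var}(u_j|z_{T^c\setminus j})$. Then $\det S_{T^cT^c}$ equals $s^2/v_j$ times the determinant on $T^c\setminus j$. Apply (8) in the corresponding regression direction $t$, which is supported on $T\cup\{j\}$ and has $t_j=1$. It gives $|e|^2\gtrsim s^p$. By (6) we may take $p=4$. By (5) we may take $p=2$ if $k<d$ or if the encoder is diagonal. Minimizing over $s$ as well yields

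$$\mathcal L\ge(d-k-2/p)\log\gamma+\log v_j-O(1). \tag{23}$$

We now compare each boundary in (21) with the comparison point.

- If $|w_j|=1/\Lambda$, then (23) gives excess energy at least $(2/p)\Lambda-O(\log\Lambda)$.
- If $\gamma=\Lambda^{-2}$, which occurs only in case (a), then (22) gives excess at least $\Lambda-O(\log\Lambda)$.
- If $|u-\bar u_i|=\rho$, then (4) and (5) give $\rho\lesssim|e|+|u_{T^c}|\le(|e|/\sqrt\gamma+|z|)/\Lambda$ for that sample. Hence $\mathcal L\gtrsim\Lambda^2$.

Sublevel sets in $\mathcal T$ are compact, since $\mu$, $S$ and $S^{-1}$ are bounded there and $v_lS_{ll}\le\mathbb Eu_l^2$. So the minimum over $\mathcal T$ is attained away from these boundaries, and it is a local minimum.

In case (b), (22) gives $\mathcal L=O(1)$, $|e|^2=O(\gamma_0)$ and $|z_{T^c}|=O(1)$ at this minimum. Thus $|u-\bar u_i|\to0$. Any path that opens another gate to a fixed size crosses one of the boundaries above. ∎

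To prove the theorem, fix a set $B$ of $d$ coordinates that does not contain $\{1,\dots,r\}$. For small $R_2$, the inverse function theorem gives regular points $\bar u_i$ supported on $B$, with $g(\bar u_i)=x_i$ and $\|\bar u_i\|\lesssim\|\hat u_i\|$. By Theorem 4.1(iv), all $d$ of their rows are nonzero. Lemma D.1(b) then supplies a local minimum with the stated barrier.

Different sets $B$ give different minima, and there are $\binom\kappa d-\binom{\kappa-r}{d-r}$ such sets. The comparison point for $\hat U$ has energy $-(d-r)\Lambda+O(1)$, which gives the energy gap. ∎

## E. Proof of Proposition 4.4

Now let $\Phi=Dg(0)$ and $B=\{2,\dots,d+1\}$. Define $\alpha=\Phi_B^{-1}\phi_1$ and $b=\Phi_B^{-\top}(1/\alpha_l)_{l\in B}$. Consider the open condition

$$\Delta=\sum_{l\in B}\frac1{\alpha_l^2\|\phi_l\|^2}-\|b\|^2>0.$$

It holds when $\phi_1$ is the all-ones vector and $\Phi_B=I+\phi_1\phi_1^\top$, since then $\Delta=d(d+1)^2/(d+3)-d$.

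Take the diagonal, frozen-variance minimum on $B$ from Appendix D. Its stationarity conditions are

$$\mu=Wa,\qquad 1/S_{ll}=1+v_lH_{ll},\qquad\langle\mathbb Ez_l^2\rangle=1.$$

As $\gamma=\gamma_0\to0$, we have $\gamma H_{ll}\to\|\partial_lg(\bar u)\|^2$, so $C=O(\gamma)$. Consequently, with constants depending only on $g$,

$$a=J^\top y+O(1),\qquad\mathbb E[e\cdot D^2g]=O\big(\gamma(1+\|y\|)\big).$$

Since $a_B=V_B^{-1}m_B$ stays bounded, so do $y$ and $a$. A nonzero gate $j\notin B$ would require $\langle a_j^2\rangle=\langle(v_j+1/H_{jj})^{-1}\rangle$, and the right side tends to infinity. So these gates vanish for small $\gamma_0$.

For $l\in B$, we have $C_{ll}H_{ll}=1-C_{ll}/v_l$. The outer terms of (7) differ by $O(\gamma^2)$. Summing over $l$ therefore gives

$$\partial_\gamma\mathcal L=\frac{d\gamma-|e|_{\rm av}^2}{\gamma^2}=\Big\langle\sum_{l\in B}\frac{C_{ll}}{\gamma v_l}-\|y\|^2+O(1+\|y\|)\Big\rangle .$$

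Let $R'=\max_i\|\hat u_i\|$. Taylor expansion at the origin gives $|\bar u_B-\alpha\hat u_1|_{\rm av}\lesssim(\nu+R')\sigma_1$, where $\hat u_1$ denotes the first coordinate. Let $\gamma_0\to0$, and then let $\nu,R'\to0$. We obtain

$$\frac{v_l}{\sigma_1^2}\to\alpha_l^2,\qquad\frac{C_{ll}}\gamma\to\frac1{\|\phi_l\|^2},\qquad\Big|\sigma_1y-\frac{\hat u_1}{\sigma_1}b\Big|_{\rm av}\to0.$$

Hence $\sigma_1^2\,\partial_\gamma\mathcal L\to\Delta>0$. For small enough $\nu$, $R'$ and $\gamma_0$, the energy thus increases with $\gamma$ throughout a neighborhood of the frozen-variance minimum. That point remains a local minimum when the variance is trained. ∎
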